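# On the Exact Worst-Case Angle Limit for Monotone Voltage Dynamics of Lossless Power Systems with Salient Generators and Grid-Forming Converters

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Monotonicity of power system voltage dynamics rests on a Jacobian sign pattern that has been derived, for rotor angles within ±45°, by neglecting transient saliency. This study determines how much of that range can be guaranteed when saliency is kept. It considers lossless inductive networks with reactive loads, any number of grid-forming converters, and $m$ single-axis synchronous generators with $1\le x_q/x'_d\le\rho$, where $\rho>1$. The sign pattern is shown to hold at all regular operating points of angle spread at most $\Delta$, in all such networks, if and only if $\Delta\le\Delta_m$. The limit decays as $\rho^{-m/2}$, and $\sin\Delta_m=1/(\rho^{m/2}-1)$ for even $m\ge2$ and $\rho\ge3$. For six generators with $\rho=5$ it is 0.46° instead of 90°. Below the limit, the reduced frozen-angle model is input-output monotone under low gains. Above it, for any gains, there is a stable system in which raising a voltage reference initially lowers a bus voltage. For impedance loads, the largest wrong-signed response to converter voltages, over networks of all sizes, is also found in closed form.**

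## I. Introduction

Voltage control relies on a simple expectation: raising a voltage reference, or shedding reactive load, should not lower the voltage anywhere. As grid-forming (GFM) converters join synchronous generators (SGs) in regulating voltage, it is important to know when this expectation can be guaranteed.

Monotone system theory [1] is the natural tool. It was used in [2] to study voltage equilibria with constant power loads. An exact threshold for static voltage monotonicity on a distribution branch was obtained in [3]. For multi-machine dynamics, a sign pattern of the voltage Jacobian was identified by Chen and Gan [4], whose derivation takes the two stator reactances of each machine to be equal.

The closest work is that of Li, Liao, Zhang, Zhang and Gan [5], which extends the pattern to GFM converters and deduces input-output monotonicity from it. Their SG model has transient saliency, that is, $x_q\ne x'_d$. The resulting conjugate term is dropped as small in [5, Eq. (22)], and the pattern is then derived for rotor angles within ±45°. It is observed in [5] that large swings destroy the pattern, and the exact condition for monotonicity is left open.

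The goal of this work is to find the best possible condition of this kind, namely a bound on the angle spread that works for every network. Saliency turns out to be decisive. An SG absorbs the $q$-axis component of a voltage disturbance more strongly than the $d$-axis component. It therefore turns the disturbance away from its own axis, and successive machines amplify the turn. For lossless inductive networks with reactive loads, three results are proved.

1) The exact limit of the sign pattern over all topologies is an explicit angle $\Delta_m$. It decays exponentially with the number $m$ of SGs and does not depend on the number of converters (Theorem 1).

2) Below $\Delta_m$, the reduced model of [5] is input-output monotone under explicit low gains. Above $\Delta_m$, no choice of gains gives monotonicity in every network, with or without rotor motion (Theorem 3).

3) For impedance loads, the wrong-signed response to converter voltages has a sharp bound independent of system size. For a small spread $\Delta$, the bound is of order $\Delta^{2\rho/(\rho-1)}$ (Theorem 4).

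These are worst-case statements, and they do not contradict the simulations in [5]. The third result shows that the pattern remains a good approximation at small spreads even where it is not exact.

Several known ideas are used: Kron reduction [6], path expansions of matrix inverses [7], and convex invariant sets for coupled elliptic equations [8]. That products of positive definite matrices can produce rotations goes back to Ballantine [9]; see also [10]. The largest turn produced by one such matrix is given by Wielandt's inequality [11]. The main new step is to show that a meshed network turns a disturbance no further than a weakly coupled chain with the same number of SGs.

Section II gives the model. Section III finds the angle limit, and Section IV applies it to trajectories. Section V bounds the size of the violation. Examples and conclusions follow.

## II. The Model of Power System and Its Exact Derivatives

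Phasors are treated as vectors in $\mathbb R^2$. Write $q(\theta)=(\cos\theta,\sin\theta)^T$ and $d(\theta)=q(\theta+\pi/2)$. A *unit* is an SG or a GFM converter. Each bus carries at most one unit, which shares its index. Unit $i$ has internal voltage $E_i$, angle $\delta_i$ and axis $q_i=q(\delta_i)$.

### A. The Model of SGs and GFM Converters

The models are those of [5]. An SG obeys

$$\begin{cases}T'_{d0}\dot E=(x_d/x'_d-1)\,q^TV+E_{fd}-(x_d/x'_d)E\\ T_A\dot E_{fd}=K_A(V_{ref}-|V|)-E_{fd}\end{cases}\tag{1}$$

where $x_d>x'_d$ and $1\le x_q/x'_d\le\rho$. The number $\rho>1$ is fixed throughout. A converter with outlet reactance $x_l$ obeys

$$\begin{cases}K_I\dot E=E_{fd}+K_q\big(Q_{ref}-(E\,q^TV-|V|^2)/x_l\big)\\ T_u\dot E_{fd}=K_u(V_{ref}-|V|)-E_{fd}.\end{cases}\tag{2}$$

The angle of either type of unit obeys

$$\dot\delta=\omega_0(\omega-1),\qquad J\dot\omega=P_m-P_e-D(\omega-1).\tag{3}$$

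All gains, time constants, inertias and damping coefficients are positive. We call (1)–(3) the *full model*. Freezing the angles gives the *voltage subsystem*. Setting also $T_A=T_u=0$ gives the *reduced model*.

### B. The Model of the Network

The network is connected and has at least two buses and one unit. Its admittance matrix is $-\mathrm jL$, where $L$ is symmetric with nonpositive off-diagonal entries and nonnegative row sums.

The load at bus $b$ draws only reactive power, equal to $\ell_b(|V_b|)|V_b|^2$. The function $\ell_b$ is smooth, nonnegative and nonincreasing. This covers every nonnegative mixture of constant impedance, current and power.

For an SG, put $y_b=1/x_{q}$ and $g_b=1/x'_{d}-1/x_{q}$. For a converter, put $y_b=1/x_l$ and $g_b=0$. At other buses, put $y_b=g_b=0$. In all cases $0\le g_b\le(\rho-1)y_b$. The interface and network equations [5, Eqs. (6), (8), (10)] then become

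$$\sum_cL_{bc}V_c+\ell_b(|V_b|)V_b+Y_b(V_b-E_bq_b)=0,\qquad Y_b=y_bI+g_bq_bq_b^T.\tag{4}$$

### C. The Derivatives and the Sign Pattern

Let $u_b=V_b/|V_b|$, and for a converter let $w_i=2V_i-E_iq_i$. The Jacobian of (4) with respect to $V$ is $M-UU^T$, where

$$M=M_0\otimes I+\operatorname{diag}(g_bq_bq_b^T),\qquad M_0=L+\operatorname{diag}(y_b+\ell_b).\tag{5}$$

The matrix $U$ has columns $(-|V_b|\ell_b')^{1/2}\,e_b\otimes u_b$, where $e_b$ is a standard basis vector.

*Definition 1*: A solution of (4) is a *regular operating point* if all $V_b$ and $w_i$ are nonzero and $M-UU^T$ is positive definite. Its *spread* is the length of the shortest arc containing the arguments of all $q_i$, $V_b$ and $w_i$.

Positive definiteness is automatic for impedance loads, since then $U=0$.

Put $G=M^{-1}$ and $\hat G=(M-UU^T)^{-1}$, with $2\times2$ blocks $G_{ab}$ and $\hat G_{ab}$. Let $s_a$ denote a reduction of reactive demand at bus $a$. Differentiating (4) gives

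$$\frac{\partial V_b}{\partial E_j}=(y_j+g_j)\hat G_{bj}q_j,\qquad \frac{\partial V_b}{\partial s_a}=\frac{\hat G_{ba}u_a}{|V_a|}.\tag{6}$$

*Definition 2*: The *sign pattern* holds if, in (1), (2) and (4), for all indices,

$$\frac{\partial\dot E_i}{\partial E_j}\ge0\ \ (i\ne j),\qquad\frac{\partial|V_b|}{\partial E_j}\ge0,\qquad\frac{\partial|V_b|}{\partial s_a}\ge0.\tag{7}$$

These are the coupling signs used in [5]. By (6), each derivative in (7) is a positive multiple of a number $p^T\hat G_{ab}p'$. For the first, $p$ is $q_i$ for an SG and $w_i$ for a converter. For the other two, $p$ is the direction of the observed bus voltage.

## III. Exact Angle Limit of the Sign Pattern

In this section, the blocks of $G$ are factorized and the rotation caused by the factors is computed. The unit angles are taken in $[0,\Delta]$, with $\Delta\le\pi/2$.

### A. A Factorization of the Network Response

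Call a matrix a *factor* if it has the form

$$S(\delta,r)=q(\delta)q(\delta)^T+r\,d(\delta)d(\delta)^T,\qquad\delta\in[0,\Delta],\quad r\in[1,\rho].\tag{8}$$

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [12]. Below, $\preceq$ is the semidefinite order.

*Lemma 1*: If at most $m$ buses have $g_b>0$, then every block $G_{ab}$ is a nonnegative linear combination of products of at most $m$ factors. The empty product is $I$.

*Proof*: Call a matrix $M_0\otimes I+\operatorname{diag}(g_bq_bq_b^T)$ *admissible* if $M_0$ is Stieltjes and

$$0\preceq\operatorname{diag}(g_b)\preceq(\rho-1)M_0.\tag{9}$$

The matrix (5) is admissible. Deleting the rows and columns of a bus preserves admissibility.

*1) Diagonal blocks.* We show that for any admissible $M$, each $G_{aa}$ is a positive multiple of a factor. By (9), $M_0\otimes I\preceq M\preceq\rho M_0\otimes I$. Hence

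$$\rho^{-1}(M_0^{-1})_{aa}I\preceq G_{aa}\preceq(M_0^{-1})_{aa}I.$$

So $G_{aa}=\lambda[rI-(r-1)q(\chi)q(\chi)^T]$ for some $\lambda>0$, $r\in[1,\rho]$ and angle $\chi$. If $r=1$ we are done, so assume $r>1$.

Take any $\theta\in[\Delta-\pi/2,0]$ and use the orthonormal basis $(q(\theta),-d(\theta))$ at every bus. The term $M_0\otimes I$ is unchanged. The off-diagonal entry within bus $b$ becomes $-g_b\sin(\delta_b-\theta)\cos(\delta_b-\theta)\le0$. Thus $M$ is Stieltjes in this basis, and

$$0\le-q(\theta)^TG_{aa}d(\theta)=\tfrac12\lambda(r-1)\sin2(\chi-\theta).$$

With $\theta=0$, this allows us to choose $\chi\in[0,\pi/2]$. If $\chi>\Delta$, a value of $\theta$ slightly below $\chi-\pi/2$ violates the inequality. Hence $\chi\in[0,\Delta]$.

*2) Matrices on $k$ buses.* Let $G'$ be the inverse of $M$ with bus $a$ deleted. The identity $GM=I$ gives

$$G_{ab}=G_{aa}\sum_{c\ne a}(-M_0)_{ac}\,G'_{cb},\qquad b\ne a.$$

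The coefficients are nonnegative. By step 1 and induction, the inverse of an admissible matrix on $k$ buses has the required form with at most $k$ factors.

*3) Elimination of the other buses.* Let $\mathcal S=\{b:g_b>0\}$, and let $\mathcal N$ be its complement. Put $W=(M_{0,\mathcal{NN}})^{-1}\ge0$. Eliminating $\mathcal N$ gives the Schur complement

$$\tilde M=\tilde M_0\otimes I+\operatorname{diag}(g_bq_bq_b^T),\qquad\tilde M_0=M_{0,\mathcal{SS}}-M_{0,\mathcal{SN}}WM_{0,\mathcal{NS}}.$$

The matrix $\tilde M_0$ is Stieltjes. It satisfies (9), because $z^T\tilde M_0z$ is the minimum of the quadratic form of $M_0$ over all extensions of $z$ to $\mathcal N$. Block inversion gives

$$G=\begin{bmatrix}W&0\\0&0\end{bmatrix}\otimes I+(H\otimes I)\tilde M^{-1}(H\otimes I)^T,\qquad H=\begin{bmatrix}-WM_{0,\mathcal{NS}}\\I\end{bmatrix}\ge0.$$

Applying step 2 to $\tilde M$ completes the proof. ∎

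### B. The Largest Rotation Produced by $m$ Factors

The factor $S(\delta,r)$ maps a vector of argument $\psi$ to a vector of argument

$$R_{\delta,r}(\psi)=\psi+\arctan\frac{(r-1)\sin\varphi\cos\varphi}{\cos^2\varphi+r\sin^2\varphi},\qquad\varphi=\psi-\delta.\tag{10}$$

Its derivative in $\psi$ is $r/(\cos^2\varphi+r^2\sin^2\varphi)>0$. Define

$$F(\psi)=\max_{\delta\in[0,\Delta],\ r\in[1,\rho]}R_{\delta,r}(\psi),\qquad\psi_0=\Delta,\quad\psi_{k+1}=F(\psi_k).\tag{11}$$

The function $F$ is strictly increasing, satisfies $F(\psi)\ge\psi$, and fixes $\Delta+\pi/2$. Therefore $\psi_k\in[\Delta,\Delta+\pi/2]$. On this interval the maximum is attained with $r=\rho$, since a nonnegative turn is available and its size is nondecreasing in $r$.

As a function of $\Delta\in[0,\pi/2]$, the angle $\psi_m$ is continuous and strictly increasing. It vanishes at $\Delta=0$. At $\Delta=\pi/2$ it is at least $\pi/2$, and strictly larger if $m\ge1$.

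*Definition 3*: The angle $\Delta_m$ is the unique $\Delta\in(0,\pi/2]$ for which $\psi_m=\pi/2$.

Thus $\Delta_0=\pi/2$, and $\Delta_m<\pi/2$ for $m\ge1$. To compute the limit, introduce

$$\sigma=\arctan\rho^{-1/2},\qquad\beta=\frac\pi2-\sigma,\qquad\gamma=\beta-\sigma=\arcsin\frac{\rho-1}{\rho+1}.\tag{12}$$

*Lemma 2*: For $\rho\ge3$,

$$\sin\Delta_{2k}=\frac1{\rho^k-1}\qquad(k\ge1),\tag{13}$$

and, for $k\ge0$, $\Delta_{2k+1}$ is the root in $(0,2\sigma]$ of

$$\rho^k\tan\Delta=\tan(\sigma+\Delta/2).\tag{14}$$

For any $\rho>1$, both statements hold for all sufficiently large $k$, and $\rho^{m/2}\Delta_m\to1$.

*Proof*: Let $\Lambda(\varphi)=\arctan(\rho\tan\varphi)$. On $[0,\pi/2]$, the turn $\Lambda(\varphi)-\varphi$ increases up to the value $\gamma$ at $\varphi=\sigma$ and then decreases. Hence, for $\Delta\le\psi\le\pi/2$,

$$F(\psi)=\begin{cases}\Lambda(\psi),&\psi\le\sigma\\ \psi+\gamma,&\sigma\le\psi\le\sigma+\Delta\\ \Delta+\Lambda(\psi-\Delta),&\psi\ge\sigma+\Delta.\end{cases}\tag{15}$$

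Suppose that the $k$-th iterate satisfies $\Lambda^k(\Delta)\le\beta=\Lambda(\sigma)$. Then the first $k$ steps use the first branch, so $\psi_k=\Lambda^k(\Delta)$.

Suppose also that $\psi_l-\Delta=\pi/2-\Lambda^k(\Delta)$ for some $l$. This number is at least $\sigma$, so the next $k$ steps use the third branch. The identity $\Lambda(\pi/2-\Lambda(\varphi))=\pi/2-\varphi$ then gives $\psi_{l+k}=\pi/2$.

Both suppositions hold in each of the following cases:

- $\Lambda^k(\Delta)=\pi/4+\Delta/2$ and $\Delta\le\gamma$, with $l=k$. Since $\tan(\pi/4+\Delta/2)=(1+\sin\Delta)/\cos\Delta$, this equation is (13).
- $\Lambda^k(\Delta)=\sigma+\Delta/2$ and $\Delta\le2\gamma$, with $l=k+1$, the extra step using the middle branch. This equation is (14). Comparing its two sides at $0$ and $2\sigma$ shows that it has a root in $(0,2\sigma]$.

If $\rho\ge3$, then $\sigma\le\pi/6\le\gamma$, and the solution of (13) is at most $\pi/6$. Both side conditions therefore hold. For any $\rho>1$, the solutions tend to zero as $k\to\infty$, so the side conditions hold for large $k$. The asymptotic formula follows from (13) and (14). ∎

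### C. The Limit for Systems with SGs and GFM Converters

*Theorem 1*: Consider the networks of Section II.

(a) In every network with at most $m$ SGs and any number of converters, the sign pattern holds at every regular operating point of spread at most $\Delta_m$.

(b) Let $m\ge1$ and $\Delta^+>\Delta_m$. There is a path network with $m$ SGs and two converters, and a regular operating point of spread less than $\Delta^+$, at which each of the three conditions in (7) fails. All voltage magnitudes can be taken arbitrarily close to 1 p.u.

*Proof of (a)*: Rotate the reference so that the vectors in Definition 1 have arguments in $[0,\Delta]$, with $\Delta=\Delta_m$. Let $p,p'$ be any vectors with arguments in this interval.

By (11), a product of at most $m$ factors maps $p'$ to a vector of argument at most $\psi_m=\pi/2$. By the reflection $\psi\mapsto\Delta-\psi$, this argument is also at least $\Delta-\pi/2$. The image is therefore within $\pi/2$ of $p$. Lemma 1 gives $p^TG_{ab}p'\ge0$.

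It remains to include the loads. Regularity implies that the spectral radius of $GUU^T$ is below one, so

$$\hat G=\sum_{k\ge0}(GUU^T)^kG.$$

Every $u_b$ has argument in $[0,\Delta]$. Hence each term contributes to $p^T\hat G_{ab}p'$ a sum of products of numbers just shown to be nonnegative. Thus

$$p^T\hat G_{ab}p'\ge0,\tag{16}$$

which gives (7).

*Proof of (b)*: Choose $\Delta$ with $\Delta_m<\Delta<\min(\Delta^+,\pi/2)$. Then $\pi/2<\psi_m<\pi$.

Join buses $0,\dots,m+1$ in a path by lines of susceptance $\varepsilon$, with no loads. Put converters at the ends, with $\delta_0=\Delta$ and $\delta_{m+1}=0$. At each bus $k=1,\dots,m$, put an SG with $x_q=\rho x'_d$, at an angle that attains the maximum in $\psi_k=F(\psi_{k-1})$. Set every $E_i=1$.

As $\varepsilon\to0$, the vectors $V_i$ and $w_i$ tend to $q_i$. The operating point is therefore regular, and its spread tends to $\Delta$. The Neumann series for $G$ gives

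$$G_{m+1,0}=\varepsilon^{m+1}\big(Y_{m+1}^{-1}Y_m^{-1}\cdots Y_0^{-1}+O(\varepsilon)\big).$$

For $1\le k\le m$, $Y_k^{-1}$ is a positive multiple of $S(\delta_k,\rho)$. Moreover, each $q_i$ is an eigenvector of $Y_i$. Consequently,

$$\varepsilon^{-(m+1)}p^TG_{m+1,0}\,p'\to C_0\cos\psi_m<0,\qquad C_0>0,\tag{17}$$

whenever $p\to q_{m+1}$ and $p'\to q_0$. So $\partial\dot E_{m+1}/\partial E_0$, $\partial|V_{m+1}|/\partial E_0$ and $\partial|V_{m+1}|/\partial s_0$ are all negative for small $\varepsilon$. By continuity, they stay negative if a small load is placed at bus 0 to be shed. ∎

Some values are listed in TABLE I. The ±45° range of [5] corresponds to $m=0$.

TABLE I
The exact angle limit $\Delta_m$

| $m$ | 0 | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\rho=3$ | 90° | 60° | 30° | 7.18° | 2.20° | 0.716° |
| $\rho=5$ | 90° | 48.2° | 14.5° | 2.39° | 0.462° | 0.092° |

*Remark 1*: The proof of (a) uses the network only through admissibility. For a given operating point, $\rho$ may therefore be replaced by $1+\lambda_{\max}(M_0^{-1}\operatorname{diag}(g_b))$. This version also allows line charging, provided $M_0$ stays positive definite.

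*Remark 2*: With active loads, no positive limit independent of the number of converters exists, even for $m=0$. Take a weakly coupled path of identical converters with $\delta_i=0$ and $E_i=1$, each feeding a conductance $\tan\eta/x_l$ with $\eta>0$ small. As $\varepsilon\to0$, the vectors $V_k$, $w_k$ and $\partial V_k/\partial E_0$ have limiting arguments $-\eta$, $-2\eta$ and $-(k+1)\eta$. The spread tends to $2\eta$, yet $\partial|V_k|/\partial E_0<0$ when $\cos k\eta<0$.

### D. The Limit for Systems of SGs Only

The cooperativity of the block $\partial\dot E/\partial E$, asserted in [5, Eq. (24)], has an exact limit in terms of rotor angles alone.

*Corollary 1*: Consider networks with $n\ge3$ SGs, no converters and impedance loads. The off-diagonal entries of $\partial\dot E/\partial E$ are nonnegative for all such networks, and all rotor angles in an arc of length $\Delta$, if and only if $\Delta\le\Delta_{n-2}$.

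*Proof*: Let $G^{(j)}$ be the inverse of $M$ with $g_j$ set to zero. The Sherman–Morrison formula gives

$$G_{bj}q_j=\frac{G^{(j)}_{bj}q_j}{1+g_jq_j^TG^{(j)}_{jj}q_j}.\tag{18}$$

By this identity and its transpose at $i$, the sign of $q_i^TG_{ij}q_j$ is unchanged when $g_i$ and $g_j$ are both set to zero. At most $n-2$ salient buses remain, and the argument of Theorem 1(a) proves sufficiency. For necessity, replace the two converters in Theorem 1(b) by SGs, which leaves (17) valid. ∎

## IV. Input-Output Monotonicity of Voltage Trajectories

This section shows that the same limit governs trajectories. The following classical comparison result is needed.

*Theorem 2 [1]*: Let $\dot x=f(x)+Bv$ and $y=h(x)$, with $f$ and $h$ continuously differentiable on an open box $\Omega$. Suppose that $B\ge0$, $\partial h/\partial x\ge0$, and $\partial f_i/\partial x_j\ge0$ for $i\ne j$. Then componentwise ordered initial states and inputs give ordered states and outputs, as long as both trajectories remain in $\Omega$.

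A system with this ordering property is called *input-state-output monotone* on $\Omega$.

*Theorem 3*: Consider the networks of Section II with $m\ge1$ SGs, input $V_{ref}$ and outputs $|V_b|$.

(a) Fix the angles. Let $V(E)$ be a smooth branch of regular operating points on an open box $\Omega$, with spread at most $\Delta<\Delta_m$. Put $\eta=(\Delta_m-\Delta)/2$. Suppose that on $\Omega$ the SGs and converters satisfy, respectively,

$$K_A\le(x_d/x'_d-1)\sin\eta,\qquad K_u\le(K_q|w_i|/x_l)\sin\eta.\tag{19}$$

Then the reduced model is input-state-output monotone on $\Omega$.

(b) Let $\Delta^+>\Delta_m$, and fix any positive gains, time constants, inertias and damping coefficients. There is a network whose full model has an equilibrium of spread less than $\Delta^+$ with the following properties. It is locally exponentially stable modulo a common rotation of the angles. An upward step in one converter's $V_{ref}$ puts a bus voltage magnitude strictly below its equilibrium value for all small $t>0$. The drop also occurs in the voltage subsystem and the reduced model.

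*Proof of (a)*: An off-diagonal entry of the reduced Jacobian is a positive multiple of $p_i^T\hat G_{ij}q_j$, where

$$p_i=(x_d/x'_d-1)q_i-K_Au_i\quad\text{or}\quad p_i=(K_q/x_l)w_i-K_uu_i.$$

By (19), the direction of $p_i$ is within $\eta$ of $q_i$ or $w_i$, respectively. All relevant vectors thus lie in an arc of length $\Delta+2\eta=\Delta_m$. Inequality (16) gives the hypotheses of Theorem 2.

*Proof of (b)*: Take the unloaded network of Theorem 1(b). Choose $P_m$, $E_{fd}$ and the references so that its operating point is an equilibrium.

*1) Stability.* At $\varepsilon=0$ we have $V_i=E_iq_i$, and no power flows. Each unit splits into a swing block, with eigenvalues $0$ and $-D/J$, and a voltage block. The latter has characteristic polynomial proportional to

$$(T'_{d0}s+1)(T_As+1)+K_A\quad\text{or}\quad K_Is(T_us+1)+K_u,$$

and is therefore stable.

The zero eigenvalue is semisimple, of multiplicity $m+2$. Its right eigenvectors are the $\delta_i$ directions, and its left eigenvectors are the functionals $\delta_i+\omega_0J_i(\omega_i-1)/D_i$. At $E=1$, summing over neighbouring buses,

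$$P_{e,i}=\varepsilon\sum_{k\sim i}\sin(\delta_i-\delta_k)+O(\varepsilon^2).$$

First-order perturbation of a semisimple eigenvalue [13] shows that the small eigenvalues are $\varepsilon\nu+o(\varepsilon)$, where $\nu$ runs over the spectrum of $-\omega_0\operatorname{diag}(D_i)^{-1}L_c$. Here $L_c$ is the path Laplacian with weights $\cos(\delta_i-\delta_{i+1})>0$. Exactly $m+1$ of the values $\nu$ are negative. The remaining eigenvalue stays at zero by rotational symmetry. This proves stability for small $\varepsilon$.

*2) The step response.* After the step at unit 0, $E_{fd,0}$ initially grows linearly. Hence $E_0(t)=1+c_0t^2+O(t^3)$ with $c_0>0$. The other internal voltages and all angles move by $O(t^3)$. Therefore

$$|V_{m+1}(t)|-|V_{m+1}(0)|=c_0\frac{\partial|V_{m+1}|}{\partial E_0}\,t^2+O(t^3),$$

which is negative for small $t>0$ by (17). Freezing the angles does not change this expansion. In the reduced model it holds with $t$ and $O(t^2)$ in place of $t^2$ and $O(t^3)$. ∎

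The gain bound (19) is only sufficient. It is the angle limit that is exact.

## V. The Largest Wrong-Signed Response

Since $\Delta_m\to0$, a large system may violate the sign pattern at any positive spread. This section finds how large the violation can be. Loads are now constant impedances and are absorbed into $L$, so (4) is linear.

For $0<\Delta\le\pi/2$, define

$$\mu(\Delta)=\begin{cases}\left(1-\dfrac1\rho\right)\sin^2\Delta\left(\dfrac{\tan^2\Delta}{\rho}\right)^{1/(\rho-1)}e^{-\Delta\cot\gamma},&\Delta\le\beta\\[2mm] \sin\gamma\;e^{-(2\beta-\Delta)\cot\gamma},&\Delta\ge\beta.\end{cases}\tag{20}$$

*Theorem 4*: Consider a network of Section II of any size, with impedance loads and unit angles fixed in $[0,\Delta]$. Let $p=q(\theta)$ with $\theta\in[0,\Delta]$.

(a) Raise the internal voltage of each converter $j$ by $\xi_j\in[0,1]$, and keep those of the SGs fixed. The change $v_b$ of every bus voltage satisfies $p^Tv_b\ge-\mu(\Delta)$.

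(b) For an SG $j$, $p^T\partial V_b/\partial E_j\ge-\rho\,\mu(\Delta)$.

(c) There are path networks in which $q_i^T\partial V_i/\partial E_j$ is arbitrarily close to $-\mu(\Delta)$ for an SG $i$. Unit $j$ can be a converter or an SG. In particular, the bound in (a) is sharp.

Taking $p=q_i$ bounds the SG rows of the Jacobian. Taking $p=u_b$ bounds $\partial|V_b|/\partial E_j$ whenever the argument of $V_b$ lies in $[0,\Delta]$. The proof occupies the next three subsections.

### A. Reduction to a Planar Control Problem

Put $\kappa=\rho-1$ and $A(\delta)=I+\kappa q(\delta)q(\delta)^T$. Consider the auxiliary system

$$\dot z=-A(\delta(t))z,\qquad z(0)=q(\theta_0),\qquad\delta(t),\theta_0\in[0,\Delta].\tag{21}$$

Let $\mathcal K$ be the closed convex hull of all points reachable with piecewise constant $\delta(t)$. It is compact, contains $0$ and every $q(\theta_0)$, and is invariant under each $e^{-tA(\delta)}$ with $t\ge0$. By convexity, it is also invariant under

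$$(I+\tau A(\delta))^{-1}=\int_0^\infty e^{-t}e^{-t\tau A(\delta)}\,dt,\qquad\tau\ge0.$$

Solve the incremental form of (4) at each bus for that bus's own voltage. At a bus without an SG,

$$v_b=\frac{\sum_{c\ne b}(-L_{bc})v_c+y_b\xi_bq_b}{L_{bb}+y_b}.$$

At an SG bus, put $\lambda_b=L_{bb}+y_b-g_b/\kappa\ge L_{bb}$. Then

$$v_b=\Big(I+\frac{g_b}{\kappa\lambda_b}A(\delta_b)\Big)^{-1}\sum_{c\ne b}\frac{-L_{bc}}{\lambda_b}v_c.$$

In both formulas, the scalar weights are nonnegative and sum to at most one. So the right-hand sides belong to $\mathcal K$ whenever all $v_c$ do. Brouwer's theorem gives a solution with every $v_b\in\mathcal K$. It is the only solution, since $M$ is invertible.

For (a), it therefore suffices to prove $p^Tz\ge-\mu(\Delta)$ along (21).

### B. Solution of the Control Problem

Let $\psi$ be the continuous argument of $z$, and let $\varphi=\psi-\delta$. Then

$$\dot\psi=\kappa\sin\varphi\cos\varphi,\qquad\frac{d}{dt}\ln|z|=-(\sin^2\varphi+\rho\cos^2\varphi).\tag{22}$$

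The argument stays in $(-\pi/2,\Delta+\pi/2)$, because for each $\delta$ the smooth vector field does not point outward at either endpoint.

When $\psi>\Delta$ and $\dot\psi>0$, we have $\varphi\in(0,\pi/2)$. The loss in $\ln|z|$ per radian of rotation is then

$$C(\varphi)=(\tan\varphi+\rho\cot\varphi)/\kappa.$$

This function decreases to its minimum $\cot\gamma$ at $\varphi=\beta$ and then increases. Let $\Gamma(\psi)$ be its value at the point of $[\psi-\Delta,\psi]$ nearest to $\beta$. By (22), the quantity $\ln|z|+\int_\Delta^{\max(\psi,\Delta)}\Gamma$ is nonincreasing. It starts at zero, so

$$|z|\le\exp\Big(-\int_\Delta^\psi\Gamma\Big)\qquad\text{whenever }\psi\ge\Delta.\tag{23}$$

Suppose $p^Tz<0$. After reflecting about $\Delta/2$ if necessary, $\pi/2<\psi-\theta\le\psi<\pi$. Hence

$$-p^Tz\le f(\psi):=-\cos\psi\,\exp\Big(-\int_\Delta^\psi\Gamma\Big).$$

On $(\pi/2,\pi/2+\Delta)$, the derivative $(\ln f)'=-\tan\psi-\Gamma(\psi)$ is strictly decreasing. Any zero $\psi^*$ of it is therefore the maximizer of $f$.

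*1) The case $\Delta\ge\beta$.* Here $\Gamma=\cot\gamma$ on $[\Delta,\Delta+\beta]$. So $\psi^*=\pi/2+\gamma=2\beta$, and $f(\psi^*)$ is the second line of (20).

*2) The case $\Delta\le\beta$.* Define $\varphi^*\in[\beta,\pi/2)$ by $\tan\varphi^*=\rho\cot\Delta$. The addition formula gives $-\tan(\Delta+\varphi^*)=C(\varphi^*)$, so $\psi^*=\Delta+\varphi^*$. Splitting the integral at $\beta$ and $\beta+\Delta$,

$$\int_\Delta^{\psi^*}\Gamma=\Delta\cot\gamma+\int_\Delta^{\varphi^*}C=\Delta\cot\gamma+\Big[\ln\sin\varphi+\frac{\ln\tan\varphi}{\kappa}\Big]_\Delta^{\varphi^*}.$$

Also $-\cos\psi^*=(1-1/\rho)\sin\Delta\sin\varphi^*$. Thus $f(\psi^*)$ is the first line of (20). This proves (a).

For (b), replace SG $j$ by a converter with $x_l=x_q$. By (6) and (18), the original sensitivity is the new one multiplied by a positive number that is at most $(y_j+g_j)/y_j\le\rho$. Now apply (a).

### C. Networks That Approach the Bound

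Start (21) at $q(\Delta)$ and use the feedback $\delta=\min\{\Delta,\max(0,\psi-\beta)\}$. It gives equality in (23) and reaches $\psi^*$ at a finite time $T$. So $q(0)^Tz(T)=-\mu(\Delta)$.

The resulting control $\delta(t)$ is continuous. With $\tau=T/n$ and $\delta_k=\delta(k\tau)$, the implicit Euler iterates

$$z_0=q(\Delta),\qquad(I+\tau A(\delta_k))z_k=z_{k-1}\tag{24}$$

therefore satisfy $z_n\to z(T)$ as $n\to\infty$.

Build a path on buses $0,\dots,n+1$, joining buses $k-1$ and $k$ by susceptance $\varepsilon^k$. Put any fixed unit at bus 0, with angle $\Delta$. Put SGs with $Y_k=\tau\varepsilon^kA(\delta_k)$ at buses $1,\dots,n$, and an SG with $Y_{n+1}=\varepsilon^{n+2}A(0)$ at the last bus.

Let $v=\partial V/\partial E_0$, and divide its equation at bus $k$ by $\varepsilon^k$. As $\varepsilon\to0$, the equations tend to (24) together with $v_{n+1}=v_n$. This limiting system is nonsingular, so $v_{n+1}\to z_n$. Taking $n$ large and then $\varepsilon$ small proves (c). ∎

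For $\rho=5$, the bound $\mu$ equals 0.0056, 0.057, 0.164 and 0.295 at spreads of 10°, 30°, 60° and 90°. Within the ±45° range, a terminal $q$-axis voltage can thus move the wrong way by 29% of the applied change. The networks that approach this value have widely differing unit ratings.

## VI. Examples

The constructions above use limiting parameter values. The following two cases, both without loads, show the sign reversal with ordinary values and can be checked by hand.

### A. One Power Plant between Two Converters

Buses 0, 1 and 2 are joined in a path by lines of reactance 0.5 p.u. The ends carry converters with $x_l=0.1$, $E=1$ and axes $q_0=(0.8,0.6)$ and $q_2=(0.8,-0.6)$. Bus 1 carries an SG with $\delta_1=0$, $E_1=1.02$, $x'_d=0.03$ and $x_q=0.18$. On a tenfold machine base, these reactances are 0.3 and 1.8.

The solution of (4) is $V_1=(1,0)$ and $V_{0,2}=(5/6,\pm1/2)$. All angles are within ±36.9°, and 1 p.u. of active power passes from one converter to the other. Differentiating (4),

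$$\frac{\partial V_1}{\partial E_0}=\Big(\frac2{55},\frac9{80}\Big),\qquad\frac{\partial V_2}{\partial E_0}=\frac16\frac{\partial V_1}{\partial E_0},\qquad\frac{\partial|V_2|}{\partial E_0}=-\frac{137}{5280\sqrt{34}}\approx-0.00445.$$

The approximation [5, Eq. (22)] replaces $Y_1$ in the network Jacobian by $\frac12(1/x'_d+1/x_q)I$. It gives $+11/(410\sqrt{34})\approx+0.00460$, which has nearly the same size and the opposite sign.

### B. A Uniform Chain of Identical SGs

Join $m$ SGs with $x'_d=0.3$, $x_q=1.5$ and angle zero in a path, by lines of reactance 0.4. Attach a converter to each end through a line of reactance 0.3, with $x_l=0.1$, $E=1$ and $\delta_0=-\delta_{m+1}=\alpha\in(0,\pi/4]$. Choose the SG internal voltages so that each SG bus voltage has first coordinate 1. The spread is $2\alpha$.

The two coordinates decouple into tridiagonal systems. With $N_m(\lambda)=(\lambda^{m+1}-\lambda^{-m-1})/(\lambda-\lambda^{-1})$,

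$$\frac{\partial V_{m+1}}{\partial E_0}=\frac14\Big(\frac{\cos\alpha}{N_m(3)},\ \frac{\sin\alpha}{N_m(5/3)}\Big).$$

The voltage $V_{m+1}=\frac34q_{m+1}+\frac14V_m$ has first coordinate at most 1 and second coordinate at most $-\frac34\sin\alpha$. Hence $\partial|V_{m+1}|/\partial E_0<0$ whenever

$$\sin^2\alpha>\frac{4N_m(5/3)}{3N_m(3)}.$$

The right-hand side decays as $(5/9)^m$, so the exponential loss of angle range does not require weak lines. For $m=8$, a spread of 15° suffices. The reversed entry is then very small, about $-8\times10^{-6}$.

## VII. Conclusions

For single-axis generators and GFM converters on lossless inductive networks with reactive loads, the largest angle spread that guarantees the voltage sign pattern at regular operating points has been determined exactly. It is 90° without saliency and decays as $\rho^{-m/2}$ with $m$ salient generators. Beyond it, no choice of gains guarantees input-output monotonicity in every network.

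What survives independently of system size, for impedance loads, is an approximate sign pattern. Its worst error is of order $\Delta^{2\rho/(\rho-1)}$. The constant is exact for converter sources and is determined within a factor $\rho$ for generator sources. Machines with $q$-axis transient windings, and lossy networks with a bounded number of units, remain to be studied.

## References

[1] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 10, pp. 1684–1698, 2003.

[2] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "On the existence and long-term stability of voltage equilibria in power systems with constant power loads," arXiv:1809.08127, 2018.

[3] M. Mester, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988, 2026.

[4] M. Chen and D. Gan, "A new decomposition strategy for analyzing large-scale systems such as power systems," arXiv:2212.01859, 2022.

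[5] Z. Li, S. Liao, Q. Zhang, X. Zhang, and D. Gan, "On the input-output monotonicity of voltage dynamics of power system with grid-forming converters," arXiv:2505.13838, 2025.

[6] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, pp. 150–163, 2013.

[7] P.-L. Giscard, S. J. Thwaite, and D. Jaksch, "Evaluating matrix functions by resummations on graphs: the method of path-sums," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 2, pp. 445–469, 2013.

[8] H. F. Weinberger, "Invariant sets for weakly coupled parabolic and elliptic systems," *Rend. Mat.*, vol. 8, pp. 295–310, 1975.

[9] C. S. Ballantine, "Products of positive definite matrices. I," *Pacific J. Math.*, vol. 23, no. 3, pp. 427–433, 1967.

[10] M. Abdelgalil and T. T. Georgiou, "On the factorization of matrices into products of positive definite ones," arXiv:2507.12560, 2025.

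[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976, ch. II.
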